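# The Isomorphism Problem for Finite-State Games in Gm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Streufert's category **Gm** specifies when two extensive-form games are the same. This paper determines how hard it is to tell. The games considered are generated by finite deterministic machines with private signals, and their utilities depend on the end state or on the set of states visited infinitely often. Machines are grouped by a preorder that says which players must observe everything that other players observe. If the preorder is total, isomorphism is decidable. For every other preorder it is $\Sigma^1_2$-complete, even with two-valued utilities, and it is $\Pi^0_1$-complete with constant utilities. Further, there is a single two-player zero-sum game whose recognition is $\Sigma^1_2$-hard under every notion of equivalence between **Gm** isomorphism and ordinal isomorphism of reduced normal forms. Hence none of these notions has a sound and complete effective calculus of transformations.

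## 1. Introduction

### 1.1. Overview

Streufert 2026 characterizes the isomorphisms between extensive-form games of possibly infinite length. In applications such a game is usually given by finite data: states, actions, signals and transitions. This raises the counterpart for games of the isomorphism problem for finitely presented groups. Given two finite descriptions, can one decide whether they describe the same game?

Theorem 3.3 gives the answer for the machines of Definition 2.1. Suppose the players are ranked so that each observes everything observed by those below, including their actions. Then the problem is decidable, and isomorphic games can be translated into one another by a finite transducer. If two players are left unranked, the problem is undecidable even without utilities. With utilities it is $\Sigma^1_2$-complete. It is then strictly harder than the isomorphism problem for computable groups, graphs, or any other computable countable structures.

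Theorem 4.1 shows that relaxing the definition of isomorphism does not help. It constructs pairs of two-player zero-sum games which either are **Gm** isomorphic or have non-isomorphic reduced normal forms, and deciding which is $\Sigma^1_2$-complete. One member of the pair is always the same game.

The obstacle to such a lower bound is that the isomorphisms between two games form a coset of an automorphism group. So one cannot impose arbitrary logical constraints on them, as one can on strategies. Parity equations are available, but they do not obviously express a choice. The proof therefore replaces the choice of an infinite binary sequence by the choice of a unit flow, modulo 2, down the binary tree. The support of any such flow contains an infinite branch, and all further conditions are arranged to survive a shrinking of the support. Thus a suitable flow exists exactly when a suitable sequence does.

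### 1.2. Placement in literature

For finite games, isomorphism is decidable by enumeration, and Gabarró, García, and Serna 2011 study its complexity in strategic form. Thompson 1952 shows that finite extensive-form games with the same reduced normal form are connected by a few elementary transformations. Elmes and Reny 1994, and Battigalli, Leonetti, and Maccheroni 2020, give versions that keep perfect recall. Corollary 4.2(b) rules out any effective analogue for finite-state games.

A second literature studies isomorphism of structures presented by automata. The problem is decidable for regular trees (Lohrey and Mathissen 2013), $\Pi^0_1$-complete for automatic equivalence relations (Kuske, Liu, and Lohrey 2013a), and $\Sigma^1_1$-complete for automatic structures in general (Khoussainov, Nies, Rubin, and Stephan 2007). For $\omega$-automatic structures it is not even analytical (Kuske, Liu, and Lohrey 2013b, following Hjorth, Khoussainov, Montalbán, and Nies 2008). Those lower bounds allow arbitrary bijections of infinite sets. A **Gm** isomorphism between the games considered here can only rearrange each finite level of a tree, so a different construction is needed.

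A third literature asks whether several imperfectly informed agents have a joint winning strategy. This is undecidable in general and decidable under hierarchical observation (Peterson and Reif 1979; Pnueli and Rosner 1990; Kupferman and Vardi 2001; Berwanger, Mathew, and van den Bogaard 2018). Finkbeiner and Schewe 2005 identify incomparable information as the dividing line, and Theorem 3.3 is modeled on their dichotomy. Its decidable half is a reduction to this literature. Berwanger and Doyen 2018 compare ways of presenting information by automata; the machines here use their observation-based model.

Two devices in the lower bound are borrowed. Encoding parity equations as an isomorphism problem is due to Cai, Fürer, and Immerman 1992 (see also Atserias et al. 2019). Checking one step of a Turing machine by comparing two words is standard in the second and third literatures. The contribution here is to combine them with the flow argument and a condition on infinite runs.

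### 1.3. Motivation and related research

Streufert 2026, Section 1.3, seeks a standard by which a translation between styles of game specification can be judged correct, and proposes **Gm** isomorphism for the purpose. The results here show how far that standard can be mechanized. Under nested monitoring, a correct translation between machines can be found automatically whenever one exists. In general, two machines can describe the same game although every correct translation is noncomputable (Corollary 4.2(d)).

Three limits should be noted. The decidability result does not cover discounted utilities. Its exact computational complexity is not determined. Finally, the dichotomy concerns the whole class of machines defined by a preorder, so a particular non-nested signal structure may be easier.

### 1.4. Organization

Section 2 defines the problem. Section 3 states the dichotomy, and Section 4 treats coarser equivalences. Appendix A gives examples. Appendix B proves the upper bounds, and Appendices C and D prove the lower bounds.

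## 2. Definition of the Problem

### 2.1. Games and isomorphisms

A game in **Gm** is a tuple $\Gamma=(X,E,\mathcal H,\lambda,\kappa,U)$. Here $(X,E)$ is a rooted tree, $\mathcal H$ partitions the decision nodes into information sets, $\lambda$ labels edges with actions, and $\kappa$ assigns decision nodes to players. The edges leaving a node have distinct labels. Nodes in one information set have the same player and the same feasible actions. Each player $i$ has a utility function $U_i$ on the *runs*, which are the maximal walks from the root.

By Streufert 2026 (Definitions 2.4 and 3.4, Propositions 4.3 and 4.4), a function $\tau:X\to X'$ defines an isomorphism from $\Gamma$ to $\Gamma'$ iff the following hold.

- **(I1)** $\tau$ is an isomorphism of rooted trees.
- **(I2)** Two decision nodes share an information set iff their images do.
- **(I3)** The bijection $\lambda(xy)\mapsto\lambda'(\tau(x)\tau(y))$ between the actions at $x$ and at $\tau(x)$ depends only on the information set of $x$.
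- **(I4)** There is a bijection $\iota$ between the player sets with $\kappa'(\tau(x))=\iota(\kappa(x))$.
- **(I5)** For all players $i$ and runs $Z_1,Z_2$, we have $U_i(Z_1)\le U_i(Z_2)$ iff $U'_{\iota(i)}(\tau Z_1)\le U'_{\iota(i)}(\tau Z_2)$.

### 2.2. Machines

**Definition 2.1.** A *machine* $M$ for players $1,\dots,n$ consists of the following.

1. Finite sets $Q$, $A$ and $S$ of states, actions and signals, a set $Q_{\rm end}\subseteq Q$ of end states, and an initial state $q_0\notin Q_{\rm end}$.
2. Nonempty feasible sets $A_i(q)\subseteq A$. A *transition* is a pair $(q,a)$ with $q\notin Q_{\rm end}$ and $a\in\prod_iA_i(q)$.
3. For each transition, a next state $\delta(q,a)$ and signals $o_i(q,a)\in S$. The signal $o_i(q,a)$ must determine $a_i$ and $A_i(\delta(q,a))$.
4. For each player, an integer-valued function $u_i$ on the subsets of $Q$.

A *history* is a finite sequence $h$ of action profiles that follows transitions from $q_0$. It is *live* if it does not lead to an end state. Player $i$'s *view* $o_i(h)\in S^*$ is the sequence of $i$'s signals along $h$.

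The machine generates a game $\Gamma(M)$. After each live history there is a round in which players $1,\dots,n$ move in order, without seeing the other moves of that round. Thus the decision nodes of player $i$ are the sequences $(h,a_1,\dots,a_{i-1})$ with $h$ live and the actions feasible. Two such nodes share an information set iff they have the same view $o_i(h)$. Each edge is labeled by the action it appends, and the end nodes are the histories that are not live.

A run that ends in state $q$ has utility $u_i(\{q\})$. An infinite run has utility $u_i(R)$, where $R$ is the set of states it visits infinitely often.

The game $\Gamma(M)$ has perfect recall. Like every **Gm** game it has no chance moves, but hidden events can be chosen by an additional player.

### 2.3. Monitoring orders

A *monitoring order* is a preorder $\unrhd$ on $\{1,\dots,n\}$. A *$\unrhd$-machine* is a machine in which $o_i(q,a)$ determines $o_j(q,a)$ whenever $i\unrhd j$. The order is *nested* if any two players are comparable.

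Perfect monitoring is nested. So is a two-player game in which one player observes everything the other does. Two players who each take hidden actions are not nested, even if all their other signals are public.

Let $\mathrm{Iso}(\unrhd)$ be the set of pairs $(M,M')$ of $\unrhd$-machines for which $\Gamma(M)$ and $\Gamma(M')$ are isomorphic in **Gm**.

### 2.4. Degrees of unsolvability

All classes are effective (lightface), and hardness refers to computable many-one reductions. A set of integers is $\Pi^0_1$ if its complement is computably enumerable. A condition is $\Pi^1_1$ if it has the form "for every infinite sequence, an arithmetical condition holds", and $\Sigma^1_1$ if its negation is $\Pi^1_1$. It is $\Sigma^1_2$ if it has the form "for some infinite sequence, a $\Pi^1_1$ condition holds". It is $\Delta^1_2$ if both it and its negation are $\Sigma^1_2$.

The following standard facts are used (Rogers 1967, Chapter 16; Moschovakis 2009, Chapters 3 and 4).

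- **(F1)** From an index of a $\Pi^1_1$ set $P\subseteq\{0,1\}^\omega$ one can compute a decidable tree $T$ on $\{0,1\}\times\mathbb N$ such that $\beta\in P$ iff $T$ has no infinite branch whose first coordinate is $\beta$.
- **(F2)** Every nonempty $\Pi^1_1$ set of sequences has a $\Delta^1_2$ member.
- **(F3)** The class $\Sigma^1_2$ is closed under number quantifiers, and no $\Sigma^1_2$-hard set is $\Sigma^1_1$.

## 3. The Dichotomy

### 3.1. Dictionaries

Consider two machines $M$ and $M'$ for the same players. By enlarging the alphabets, assume that they share $A$ and $S$. The *rank* of a run for player $i$ is the number of distinct smaller values that $U_i$ takes in the same game.

**Definition 3.1.** A *dictionary* assigns to each player $i$ and each $\sigma\in S^*$ a permutation $\alpha_i^\sigma$ of $A$ and a permutation $\rho_i^\sigma$ of $S$. It *translates* a node or run of $\Gamma(M)$ by applying $\alpha_i^\sigma$ to each action that $i$ takes with view $\sigma$.

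The dictionary is *correct* if it satisfies (D1)–(D3). In the first two conditions, $h$ is any live history of $M$, with state $q$ and views $\sigma_i$, and $q'$ is the state of its translation. By induction on length, these conditions ensure that the translation is a live history of $M'$.

- **(D1)** $\alpha_i^{\sigma_i}$ maps $A_i(q)$ onto $A_i'(q')$.
- **(D2)** Let $a$ be feasible after $h$, with translation $a'$. Then $\delta(q,a)$ is an end state iff $\delta'(q',a')$ is. If neither is, then $\rho_i^{\sigma_i}(o_i(q,a))=o_i'(q',a')$ for all $i$.
- **(D3)** Every run has the same rank as its translation, for every player.

**Proposition 3.2.** *The isomorphisms from $\Gamma(M)$ to $\Gamma(M')$ are exactly the translations given by correct dictionaries.* (Proof B.1.)

So an isomorphism is a joint strategy for a team of translators, one for each player, where each translator knows only what that player knows.

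### 3.2. Nested and non-nested monitoring

**Theorem 3.3.** *Let $\unrhd$ be a monitoring order.*

*(a) If $\unrhd$ is nested, then $\mathrm{Iso}(\unrhd)$ is decidable. For each isomorphic pair, one can construct a finite letter-to-letter transducer that computes an isomorphism.*

*(b) If $\unrhd$ is not nested, then $\mathrm{Iso}(\unrhd)$ is $\Sigma^1_2$-complete. It remains so when each utility function takes at most two values.*

*(c) If $\unrhd$ is not nested, then the restriction of $\mathrm{Iso}(\unrhd)$ to machines with constant utilities is $\Pi^0_1$-complete.*

(Proofs B.3 and D.3.)

Part (c) concerns the extensive form alone. The jump from (c) to (b) comes from preferences over infinite runs.

## 4. Coarser Equivalences

### 4.1. A game that cannot be recognized

The *reduced normal form* of a game identifies two pure strategies of a player if, against all pure strategies of the others, they give every player the same utility. Call two games *normal-form equivalent* if there is a bijection between their players, together with bijections between corresponding reduced strategy sets, that preserves each player's preference preorder over profiles in both directions.

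This relation ignores timing and information, and it places no continuity or measurability condition on the bijections. By (I1)–(I5), isomorphic games are normal-form equivalent.

**Theorem 4.1.** *There are a two-player machine $M_\infty$ and an algorithm that takes an index of a $\Pi^1_1$ set $P\subseteq\{0,1\}^\omega$ to a two-player machine $M_P$, with the following properties.*

*(a) All the generated games are zero-sum and differ only in their utility functions. Each player observes only his or her own actions.*

*(b) If $P\ne\varnothing$, then $\Gamma(M_\infty)$ and $\Gamma(M_P)$ are isomorphic in* **Gm**.

*(c) If $P=\varnothing$, then they are not normal-form equivalent.*

*(d) Every isomorphism from $\Gamma(M_\infty)$ to $\Gamma(M_P)$ computes a member of $P$.*

(Proof D.1.)

### 4.2. Consequences

Below, machines are called isomorphic or normal-form equivalent when their games are.

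**Corollary 4.2.** *The following hold for two-player machines.*

*(a) Let $\approx$ be any relation that holds for all isomorphic pairs and only for normal-form equivalent pairs. Then $\{M: M_\infty\approx M\}$ is $\Sigma^1_2$-hard.*

*(b) No computably enumerable set of transformations of machines, each preserving normal-form equivalence, connects all isomorphic pairs by finite chains.*

*(c) No algorithm assigns computable countable structures to machines in such a way that machines are isomorphic exactly when their structures are.*

*(d) Every isomorphic pair has a $\Delta^1_2$ isomorphism. Conversely, for each $\Delta^1_2$ set $B\subseteq\mathbb N$ there is an isomorphic pair all of whose isomorphisms compute $B$.*

(Proof D.4.)

## Appendix A. Examples

### A.1. Monitoring matters

Two players choose bits $a_1^t,a_2^t$ in rounds $t=1,2,\dots$; put $a_2^0=0$. In one game, player 1 wins iff $a_1^t=a_2^{t-1}$ infinitely often. In another, he wins iff $a_1^t=0$ infinitely often.

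Under perfect monitoring the games are isomorphic, by adding $a_2^{t-1}$ to $a_1^t$ modulo 2. If each player sees only his or her own actions, this translation violates (I3). Indeed the games are then not isomorphic, since player 1 has a pure winning strategy only in the second.

### A.2. Parity equations

In a single round, the players choose pairs $(u,b)$ and $(v,c)$, each consisting of a vertex of a triangle and a bit. Let $t(u,v)\in\mathbb Z_2$ be symmetric, with $t(u,u)=0$. Player 1's utility is a fixed injective function of $(u,\,v,\,b+c+t(u,v))$, and the game is zero-sum.

An isomorphism from the game with $t=0$ must fix vertices, and it must add the same bit $\gamma(u)$ at vertex $u$ for both players. It exists iff $\gamma(u)+\gamma(v)=t(u,v)$ is solvable, that is, iff an even number of edges have $t=1$. Appendix C replaces the vertices by words.

## Appendix B. For the Upper Bounds

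**Proof B.1 (for Proposition 3.2).** Let $\tau$ be an isomorphism. It preserves depth, and depth determines the player. So $\iota$ is the identity, and $\tau$ maps histories onto histories and live histories onto live histories.

By (I3), each information set of player $i$, with view $\sigma$, carries one bijection between feasible sets. Extend it to a permutation $\alpha_i^\sigma$ of $A$.

Let $V_i$ be the set of $i$'s views of live histories of $M$. By (I2), the rule $r_i(o_i(h))=o_i'(\tau h)$ is well defined and injective on $V_i$. It preserves lengths and prefixes because $\tau$ does. Hence, for fixed $\sigma\in V_i$, the map sending $s$ to the last letter of $r_i(\sigma s)$ is injective on $\{s:\sigma s\in V_i\}$. Extend it to a permutation $\rho_i^\sigma$ of $S$. Use identity permutations for $\sigma\notin V_i$.

This dictionary has translation $\tau$ and satisfies (D1) and (D2). Utilities take finitely many values, so a bijection of runs satisfies (I5) iff it preserves ranks. This gives (D3).

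Conversely, let $\tau$ be the translation given by a correct dictionary. By (D1), (D2) and induction on depth, $\tau$ maps the immediate successors of each node bijectively onto those of its image. This gives (I1). Conditions (I3) and (I4) hold by construction, and (I5) follows from (D3).

For (I2), define a bijection $r_i$ of $S^*$ by fixing the empty word and setting $r_i(\sigma s)=r_i(\sigma)\rho_i^\sigma(s)$. By (D2), $o_i'(\tau h)=r_i(o_i(h))$ for live $h$. So two live histories have the same view iff their images do. ∎

The next result is the known synthesis theorem for hierarchical observation (Pnueli and Rosner 1990; Kupferman and Vardi 2001; Finkbeiner and Schewe 2005; see Berwanger, Mathew, and van den Bogaard 2018 for a formulation in terms of games).

**Lemma B.2 (from automata theory).** *Let $D,S,O$ be finite sets. Let $\chi_1,\dots,\chi_n:D\to S$ be maps such that, of any two, one factors through the other. Let $L$ be an $\omega$-regular language over $O^n\times D$. It is decidable whether there are functions $s_i:S^*\to O$ such that, for every $d^1d^2\cdots\in D^\omega$, the sequence with $t$-th letter*
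$$\Big(\big(s_i(\chi_i(d^1)\cdots\chi_i(d^{t-1}))\big)_{i=1}^n,\ d^t\Big)$$
*belongs to $L$. If such functions exist, one can construct some that are computed by finite automata.*

**Proof B.3 (for Theorem 3.3(a)).** The values attained by each $U_i$ can be computed. They come from the reachable end states and from the sets of states traversed by reachable closed walks of transitions. So ranks are computable.

Let $D$ be the set of transitions of $M$, let $\chi_i=o_i$, and let $O=\mathrm{Sym}(A)\times\mathrm{Sym}(S)$. The maps $\chi_i$ satisfy the hypothesis of Lemma B.2 because $\unrhd$ is nested. A family $(s_i)$ is precisely a dictionary.

Define $L$ by an automaton that stores a pair $(q,q')$, initially $(q_0,q_0')$. On reading permutations $(\alpha_i,\rho_i)_i$ and a transition $(\tilde q,a)$, it proceeds as follows.

1. If $\tilde q\neq q$, it enters an accepting sink.
2. Otherwise it checks (D1), and checks (D2) for $a$. On failure it enters a rejecting sink.
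3. If the two next states are end states, it enters the accepting sink when their ranks agree for every player, and the rejecting sink when they do not.
4. Otherwise it stores the two next states.

A computation that avoids the sinks is accepted iff the two projections of the set of pairs visited infinitely often have equal ranks for every player. This is a Muller condition, so $L$ is $\omega$-regular.

Every live history extends to a run, so a dictionary is correct iff it meets the requirement of Lemma B.2. Proposition 3.2 now gives decidability. Running a finite-state dictionary alongside $M$ gives the transducer. ∎

**Lemma B.4.** *The correct dictionaries form a $\Pi^1_1$ set, uniformly in $(M,M')$. Hence $\mathrm{Iso}(\unrhd)$ is $\Sigma^1_2$. Its restriction to constant utilities is $\Pi^0_1$.*

*Proof.* A dictionary is an infinite sequence over a finite alphabet. Conditions (D1) and (D2) are decidable at each history. Condition (D3) quantifies an arithmetical condition over all runs. This proves the first two assertions.

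With constant utilities (D3) is automatic. By König's lemma, a correct dictionary then exists iff, for every $t$, some assignment on views of length at most $t$ satisfies (D1) and (D2) at histories of length at most $t$. This is decidable for each $t$. ∎

## Appendix C. For Parity Systems

Write $\epsilon$ for the empty word and $\sqsubseteq$ for the prefix relation. Let $f_0,f_1,\dots$ be a standard enumeration of the partial computable functions from $\{0,1,\diamond\}^*$ to $\{0,1\}^*$. Say that $p$ *hits* $\beta\in\{0,1\}^\omega$ *under* $d$ if $f_d(p)$ is defined and $f_d(p)\sqsubseteq\beta$. Define

$$P_d=\{\beta:\text{ each }\pi\in\{0,1,\diamond\}^\omega\text{ has only finitely many prefixes that hit }\beta\text{ under }d\},$$
$$P_d^\circ=\{\beta:\text{ no word hits }\beta\text{ under }d\}.$$

**Lemma C.1.** *(a) From an index of a $\Pi^1_1$ set $P\subseteq\{0,1\}^\omega$ one can compute $d$ with $P_d=P$. Hence $\{d:P_d\neq\varnothing\}$ is $\Sigma^1_2$-hard. (b) The set $\{d:P_d^\circ\neq\varnothing\}$ is $\Pi^0_1$-hard.*

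*Proof.* (a) Take $T$ from (F1). For $m\geq1$, put
$$f_d(\diamond^{k_1}b_1\cdots\diamond^{k_m}b_m)=b_1\cdots b_m\quad\text{if }(b_1,k_1)\cdots(b_m,k_m)\in T,$$
and leave $f_d$ undefined otherwise.

An infinite branch of $T$ with first coordinate $\beta$ is coded by a sequence $\pi$ with infinitely many prefixes that hit $\beta$. Conversely, any such $\pi$ contains infinitely many bits, these bits spell $\beta$, and $\pi$ codes an infinite branch of $T$. Thus $P_d=P$. By definition, a $\Sigma^1_2$ statement about an integer asserts that a uniformly $\Pi^1_1$ set is nonempty. This gives hardness.

(b) Given a program, let $f_d$ be constantly $\epsilon$ if the program halts and nowhere defined otherwise. Then $P_d^\circ\ne\varnothing$ iff the program does not halt. ∎

Fix a deterministic Turing machine with a one-way infinite tape, a beginning state $\mathsf B$, and a final state $\mathsf F$ from which no step is possible. On input $1^e\#p$ it is to halt iff $f_e(p)$ is defined. In that case it is to halt in state $\mathsf F$ on the first cell, with $1^e\#f_e(p)$ on the tape.

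Let $\Sigma$ consist of its states and tape symbols, including the blank $\square$. A *configuration word* is a word over $\Sigma$ with exactly one state symbol, placed just before the scanned cell. Appending blanks does not change the configuration denoted. Put
$$\mathrm{in}(e,p)=\mathsf B1^e\#p,\qquad \mathrm{out}(e,w)=\mathsf F1^e\#w,$$
for $p\in\{0,1,\diamond\}^*$ and $w\in\{0,1\}^*$.

Write $u\vdash v$ if $u$ and $v$ are configuration words of equal length and $v$ denotes the successor of $u$. A step changes only letters next to the state symbol. So a finite automaton reading $u$ and $v$ in parallel recognizes $\vdash$.

Consider the following conditions on a function $\gamma:\Sigma^+\to\mathbb Z_2$. The bracket $[e=d]$ is 1 if $e=d$ and 0 otherwise.

- **(L1)** $\gamma(u)+\gamma(v)=0$ whenever $u\vdash v$.
- **(L2)** $\gamma(u)+\gamma(u\square)=0$ for all $u$.
- **(L3)** $\gamma(\mathrm{out}(e,w))+\gamma(\mathrm{out}(e,w0))+\gamma(\mathrm{out}(e,w1))=0$ for all $e,w$.
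- **(L4)** $\gamma(\mathrm{out}(e,\epsilon))=[e=d]$ for all $e$.
- **(L5)** For each $e$ and $\pi\in\{0,1,\diamond\}^\omega$, only finitely many $p\sqsubseteq\pi$ have $\gamma(\mathrm{in}(e,p))=1$.
- **(L5°)** $\gamma(\mathrm{in}(e,p))=0$ for all $e,p$.

A *solution for $d$* satisfies (L1)–(L5). A *strict solution* satisfies (L5°) in place of (L5). Conditions (L3) and (L4) describe the unit flow of Section 1.1.

**Lemma C.2.** *If $P_d\ne\varnothing$, there is a solution for $d$. Every solution for $d$ computes a member of $P_d$. The same holds for strict solutions and $P_d^\circ$.*

*Proof.* Take $\beta\in\{0,1\}^\omega$. Let $\gamma(u)=1$ iff $u$ is a configuration word whose computation reaches, in zero or more steps, the configuration $\mathrm{out}(d,w)$ for some $w\sqsubseteq\beta$. Determinism gives (L1), and (L2) is immediate. Moreover,

- $\gamma(\mathrm{out}(e,w))=1$ iff $e=d$ and $w\sqsubseteq\beta$, and
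- $\gamma(\mathrm{in}(e,p))=1$ iff $e=d$ and $p$ hits $\beta$ under $d$.

The first equivalence gives (L3) and (L4). The second gives (L5) if $\beta\in P_d$, and (L5°) if $\beta\in P_d^\circ$.

Conversely, let $\gamma$ satisfy (L1)–(L4). Call $w$ *odd* if $\gamma(\mathrm{out}(d,w))=1$. The empty word is odd by (L4). By (L3), each odd word has exactly one odd extension by a single bit. Following these extensions computes a sequence $\beta$ all of whose prefixes are odd.

Suppose $p$ hits $\beta$ under $d$. Write the finitely many configurations from $\mathrm{in}(d,p)$ to $\mathrm{out}(d,f_d(p))$ as words of one common length. Then (L1) and (L2) give
$$\gamma(\mathrm{in}(d,p))=\gamma(\mathrm{out}(d,f_d(p)))=1.$$
So (L5) implies $\beta\in P_d$, and (L5°) implies $\beta\in P_d^\circ$. ∎

A *script* is a finite or infinite word over $\Sigma\times\mathbb Z_2$. Its first coordinates form its *base*, and its second coordinates are its *bits*. Let $\varphi(y)=1$ if the script $y$ has infinitely many bits equal to 1 and has base $\mathsf B1^e\#\pi$ for some $e$ and some $\pi\in\{0,1,\diamond\}^\omega$. Otherwise let $\varphi(y)=0$.

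Now let $y$ and $z$ be scripts of the same finite length $m\geq1$, with bases $u,v$ and bits $b_1,\dots,b_m$ and $c_1,\dots,c_m$. For $d\in\mathbb N\cup\{\infty\}$, their *report* $R_d(y,z)$ has the following entries. An entry is marked absent when its condition fails.

- **(R0)** The last letter of $u$, and whether $y=z$.
- **(R1)** $b_m+c_m$, if $u\vdash v$.
- **(R2)** $b_{m-1}+b_m$, if $m\ge2$ and $u$ ends in $\square$.
- **(R3)** $b_{m-1}+b_m+c_m$, if $u=\mathrm{out}(e,w0)$ and $v=\mathrm{out}(e,w1)$ for some $e,w$.
- **(R4)** $b_m+[e=d]$, if $u=\mathrm{out}(e,\epsilon)$.

The *strict report* has one more entry.

- **(R5°)** $b_m$, if $u=\mathrm{in}(e,p)$ for some $e,p$.

Reports lie in a finite set that does not depend on $d$. When $d=\infty$, the bracket in (R4) is always zero.

A *matching for $d\in\mathbb N$* is a bijection $g$ of the set of all scripts that preserves lengths, prefixes and $\varphi$, and satisfies
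$$R_d(gy,gz)=R_\infty(y,z)\tag{1}$$
whenever the right side is defined. A *strict matching* uses strict reports and need not preserve $\varphi$.

**Lemma C.3.** *If $P_d\neq\varnothing$, there is a matching for $d$. The restriction of any matching for $d$ to finite scripts computes a member of $P_d$. The same holds for strict matchings and $P_d^\circ$.*

*Proof.* By Lemma C.2, it suffices to pass between solutions and matchings.

Given a solution $\gamma$, let $g$ keep the base $u_1u_2\cdots$ of a script and add $\gamma(u_1\cdots u_t)$ to its $t$-th bit. This is an involution that preserves lengths, prefixes and entry (R0). Conditions (L1)–(L4) give (1) for entries (R1)–(R4), respectively. By (L5), only finitely many bits change in a script with base $\mathsf B1^e\#\pi$, so $\varphi$ is preserved. In the strict case, (L5°) gives (1) for entry (R5°).

Conversely, let $g$ be a matching. It preserves prefixes and, by (R0), the last letters of bases. So it preserves bases. Let $u^0$ denote the script with base $u$ and all bits zero. For $u\in\Sigma^+$, define $\gamma(u)$ to be the last bit of $g(u^0)$. Since $g$ preserves prefixes, the $t$-th bit of $g(u^0)$ is $\gamma(u_1\cdots u_t)$, whether $u$ is finite or infinite.

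Each of the entries (R1)–(R4) that is present in $R_\infty(u^0,v^0)$ is zero. By (1), it is also zero in $R_d(g(u^0),g(v^0))$. These equations are (L1)–(L4). In the strict case, (R5°) likewise gives (L5°). In the other case, take $u=\mathsf B1^e\#\pi$. Then $\varphi(g(u^0))=\varphi(u^0)=0$, which gives (L5). ∎

## Appendix D. For the Lower Bounds

Let $A=(\Sigma\times\mathbb Z_2)\cup\{\mathsf{stop}\}$. The script of a sequence of actions is the part before its first $\mathsf{stop}$, or the whole sequence if there is none. A matching $g$ extends to an automorphism $\hat g$ of the tree $A^*$: replace the script by its image, and leave everything from the first $\mathsf{stop}$ onward unchanged.

Suppose two players produce scripts $y$ and $z$, one action per round. From $d$ one can construct a finite automaton that reads their actions and keeps track of the following.

1. Who has stopped, and who stopped first.
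2. Whether the scripts agree on their common length so far.
3. The report (or strict report), if the players stopped together after the first round.
4. Whether the first player has not stopped, has so far produced a base of the form $\mathrm{in}(e,p)$, and has just produced the bit 1.

For item 3, recall that $\vdash$ is recognized by an automaton. The two words in (R3) differ only in their last letter, and (R4) requires counting only up to $d$.

Items 1–3 are eventually constant, and $\varphi(y)=1$ iff item 4 holds infinitely often. The games below are therefore generated by machines that can be computed from $d$.

**Proof D.1 (for Theorem 4.1).** For $d\in\mathbb N\cup\{\infty\}$, let the *record* $C_d(y,z)$ of two scripts list

- which of them are finite,
- whether $y\sqsubseteq z$ and whether $z\sqsubseteq y$,
- the value $\varphi(y)$, and
- the report $R_d(y,z)$, if it is defined.

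Assign distinct integers to the finitely many possible records, independently of $d$. Give the largest to the record of $(\epsilon,\epsilon)$, which no other pair has. Give the smallest to the record of the pairs in which $y$ is finite, $z$ is infinite and $y\not\sqsubseteq z$. There are infinitely many such pairs.

Let $M_d$ have no end states, feasible sets $A$, and signals $o_i(q,a)=a_i$. Player 1 produces $y$ and player 2 produces $z$. Player 1's utility is the integer assigned to $C_d(y,z)$, and player 2's is its negative. Given $P$, take $d$ from Lemma C.1(a) and put $M_P=M_d$. Part (a) holds by construction.

*Claim 1: A matching for $d$ gives an isomorphism from $\Gamma(M_\infty)$ to $\Gamma(M_d)$.* Apply $\hat g$ separately to each player's sequence of actions. This is a tree automorphism. An information set is specified by its owner's past actions, so (I2)–(I4) hold. Since $C_d(gy,gz)=C_\infty(y,z)$, so does (I5).

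*Claim 2: $C_\infty$ and $C_d$ have the same range.* They differ only on pairs of equal length in which $y$ has base $\mathrm{out}(d,\epsilon)$. On these pairs, entries (R1)–(R3) are absent. Flipping the last bit of both scripts permutes these pairs, preserves (R0) and the rest of the record, and flips (R4). So it turns the values of $C_\infty$ into those of $C_d$.

*Claim 3: A normal-form equivalence from $\Gamma(M_\infty)$ to $\Gamma(M_d)$ gives a matching for $d$.* A pure strategy determines a script regardless of the opponent, and utilities depend only on scripts. Distinct scripts of one player yield different records against a copy of one of them. So each player's reduced strategies are exactly the scripts.

The equivalence cannot exchange the players. If it did, the single profile maximizing player 1's utility in the first game would correspond to the infinitely many profiles maximizing player 2's utility in the second.

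It therefore consists of bijections $g_1,g_2$ of scripts, and it induces an increasing bijection between the ranges of player 1's two utility functions. By Claim 2 these are the same finite set, so that bijection is the identity. Hence
$$C_d(g_1y,g_2z)=C_\infty(y,z)\quad\text{for all }y,z.$$

Taking $y=z$ shows that $g_1=g_2$; call it $g$. The displayed equation shows that $g$ preserves $\sqsubseteq$ in both directions. So it preserves length, which is the number of proper prefixes. The equation also shows that $g$ preserves $\varphi$ and satisfies (1). Thus $g$ is a matching.

Lemma C.3 and Claim 1 give (b). Lemma C.3 and Claim 3 give (c).

For (d), an isomorphism $\tau$ induces a normal-form equivalence, and thus a matching $g$. For a finite script $y$, consider the history of length $|y|$ in which both players play $y$. Since $g$ preserves length, $g(y)$ is player 1's action sequence in the image of this history under $\tau$. So $\tau$ computes $g$ on finite scripts, and Lemma C.3 applies. ∎

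The next construction moves the reports from the utilities into the tree.

**Lemma D.2.** *Suppose $\unrhd$ is not nested. There are $\unrhd$-machines $N_d$ and $N_d^\circ$, computable from $d\in\mathbb N\cup\{\infty\}$, such that the following hold for $d\in\mathbb N$.*

*(a) Each utility function of $N_\infty$ and $N_d$ takes at most two values, and $\Gamma(N_\infty)\cong\Gamma(N_d)$ iff $P_d\ne\varnothing$.*

*(b) The utilities of $N_\infty^\circ$ and $N_d^\circ$ are constant, and $\Gamma(N^\circ_\infty)\cong\Gamma(N^\circ_d)$ iff $P^\circ_d\ne\varnothing$.*

*Proof.* Choose incomparable players $j$ and $k$. They have feasible set $A$ and produce the scripts $y$ and $z$. Every other player has one action. Let $o_i(q,a)$ list the actions of all players $l$ with $i\unrhd l$. By reflexivity and transitivity, these signals are admissible for a $\unrhd$-machine. The views of $j$ and $k$ amount to their own past actions.

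Number the possible reports by positive integers. In $N_d$, play ends after round
$$T_d(y,z)=\max(|y|,|z|)+1+\begin{cases}\text{the number of }R_d(y,z)&\text{if this report is defined,}\\0&\text{otherwise.}\end{cases}$$
Play is infinite if either script is infinite. A bounded countdown added to the automaton above implements this rule. Player $j$ receives $\varphi(y)$, player $k$ receives $-\varphi(y)$, and the others receive zero.

Suppose $P_d\ne\varnothing$, and take a matching $g$ from Lemma C.3. Apply $\hat g$ to the action sequences of $j$ and of $k$. Since $T_d(gy,gz)=T_\infty(y,z)$, this gives (I1). Each player's view consists of one, both, or neither of these two sequences, which gives (I2). Conditions (I3) and (I4) are immediate, and (I5) holds because $g$ preserves $\varphi$.

Conversely, take an isomorphism. By Proposition 3.2, it acts on the action sequences of $j$ and $k$ through two automorphisms $g_j,g_k$ of the tree $A^*$. Regard $T_d$ and $\varphi$ as functions of infinite action sequences. End nodes are preserved, so
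$$T_d(g_j\xi,g_k\eta)=T_\infty(\xi,\eta)\quad\text{for all }\xi,\eta\in A^\omega.\tag{2}$$
Both values of $\varphi$ occur in each game. So (I5), applied to runs on which $k$ never stops, gives $\varphi(g_j\xi)=\varphi(\xi)$.

If $\xi$ has script $y$, then in either game the minimum ending round over all $\eta$ is $|y|+1$. It is attained when $k$ stops at once. So (2) shows that $g_j$ preserves the length of the script, and the same holds for $g_k$. Hence each restricts to a bijection of scripts that preserves lengths and prefixes, and the script of an image is the image of the script.

Now (2) gives $R_d(g_jy,g_kz)=R_\infty(y,z)$ whenever the report is defined. Taking $y=z$ in (R0) shows that $g_j$ and $g_k$ agree on finite scripts, and hence on all scripts. Their common restriction is a matching, so $P_d\ne\varnothing$ by Lemma C.3. This proves (a).

For (b), define $N_d^\circ$ in the same way, with strict reports and zero utilities. The same argument, with the sentences about $\varphi$ omitted, shows that an isomorphism exists iff a strict matching does. Lemma C.3 completes the proof. ∎

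**Proof D.3 (for Theorem 3.3(b,c)).** Lemma B.4 gives the upper bounds. Lemmas C.1 and D.2 give the lower bounds. ∎

**Proof D.4 (for Corollary 4.2).** (a) By Theorem 4.1(b,c), $M_\infty\approx M_P$ iff $P\ne\varnothing$. Nonemptiness of $\Pi^1_1$ sets is $\Sigma^1_2$-hard.

(b) Being connected by a finite chain would be a computably enumerable relation satisfying the hypothesis of (a). This contradicts (a) and (F3).

(c) Isomorphism of computable countable structures is $\Sigma^1_1$, since it asserts the existence of a function with an arithmetical property. Such an algorithm would make isomorphism of machines $\Sigma^1_1$, contrary to (a) and (F3).

(d) By Lemma B.4 and (F2), an isomorphic pair has a correct dictionary that is $\Delta^1_2$. This dictionary computes an isomorphism.

Now let $B$ be $\Delta^1_2$. A sequence $\beta$ is the characteristic sequence of $B$ iff, for every $m$, either $\beta_m=1$ and $m\in B$, or $\beta_m=0$ and $m\notin B$. This condition is $\Sigma^1_2$ by (F3). So there is a nonempty $\Pi^1_1$ set of pairs of binary sequences, all of which have the characteristic sequence of $B$ as first component. Interleave the components to obtain a nonempty $\Pi^1_1$ set $P$ whose members all compute $B$, and apply Theorem 4.1(b,d). ∎
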